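# Community detection and core-finding when memberships follow the graph: the exact detectability limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a dynamic stochastic blockmodel with feedback: memberships determine who meets whom, and meetings change memberships. Only the meetings are observed. For two communities and every symmetric pairwise interaction rule, we find the exact observation time $T_*$ needed to detect the communities. Up to and including $T_*$, no estimator does better than chance. Beyond $T_*$, a polynomial-time spectral algorithm does. Up to $T_*$ we also compute the posterior probability that a node is in the core, the set of nodes that never switch. Wang and Zhang suspected that cores are easier to find when memberships evolve according to the graph. Our results confirm this in the present model. They also show that imitation of neighbors, compared with independent switching at the same rate, helps community detection in assortative graphs and hurts it in disassortative ones.

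## I. INTRODUCTION

Given a graph on $n$ nodes, community detection seeks a hidden partition that explains the edges. For the sparse stochastic blockmodel (SBM) with two symmetric communities, it is known exactly when a partition correlated with the truth can be found.

Now suppose that edges arrive over time and that nodes change community. The usual model lets each membership follow its own Markov chain, unaffected by the edges. Often, however, the edges cause the changes: people seek out those who agree with them, and are also persuaded by those they meet.

[Wang and Zhang] approach dynamic clustering by first looking for a *core* of nodes whose membership is constant over a window. They close by proposing Markov dynamics that depend on the graph topology, and they suspect that such dynamics make the core easier to find. Feedback removes a basic tool of SBM theory, because the memberships are no longer independent variables drawn before the graph.

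We determine the detectability limit for all symmetric pairwise dynamics of this kind. The first part of our work shows that nothing succeeds below the limit, and identifies the optimal core-finder there. The second part gives an algorithm that reaches the limit.

### A. Notations and Definitions

Community labels are $\pm1$, and $x(t)\in\{\pm1\}^n$ is the membership vector at time $t$.

**Definition 1.** A *contact rule* is a probability law $\mu$ on $(u,v,u',v')\in\{\pm1\}^4$ that is invariant under changing all four signs and under $(u,v,u',v')\mapsto(v,u,v',u')$.

Here $u,v$ are the labels of two nodes just before they meet, and $u',v'$ are their labels just after. A rule is determined by five correlations:
$$\lambda=E[uv],\quad \lambda'=E[u'v'],\quad p=E[uu'],\quad k=E[uv'],\quad q=E[uvu'v'].$$

**Definition 2.** Fix $d>0$, $\epsilon\ge0$, a horizon $T>0$ and a rule $\mu$. The *co-evolving SBM* starts from a uniform $x(0)$ and runs in continuous time.

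- Each node flips spontaneously at rate $\epsilon$.
- Each pair of nodes with labels $(u,v)$ has a *contact* that leaves it with labels $(u',v')$ at rate $4d\,\mu(u,v,u',v')/n$.

The observation $G$ lists the pairs and times of all contacts in $[0,T]$. No labels are observed.

The total contact rate of a pair is $d(1+\lambda x_ix_j)/n$. Thus the contacts in a short interval form a sparse SBM layer on the current communities. Every pairwise dynamics that treats all nodes and both communities alike has this form. The case $p=1$ is the model without feedback.

**Definition 3** (Core nodes). Following [Wang and Zhang], $\mathrm{Core}$ is the set of nodes whose label is constant on $[0,T]$. We write $\deg(i)$ for the number of contacts of $i$.

Put $a=4\epsilon+d(1-p^2-k^2)$ and
$$F(w)=d\lambda^2(1-w)^2+d\lambda'^2w^2-2a\,w(1-w).$$
Define
$$T_*=\int_0^1\frac{dw}{F(w)}\quad\text{if }F>0\text{ on }[0,1],\qquad T_*=\infty\quad\text{otherwise.}\tag{1}$$

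**Theorem 4.** *Fix $d,\epsilon,\mu,T$ and let $n\to\infty$.*

*(a) If $T\le T_*$, then for every $t\in[0,T]$ and every estimator $\hat x(G)\in[-1,1]^n$, we have $E|\langle\hat x,x(t)\rangle|=o(n)$.*

*(b) If $T\le T_*$, then for each node $i$,*
$$\Pr(i\in\mathrm{Core}\mid G)-e^{-\epsilon T}\Big(\frac{1+p}{2}\Big)^{\deg(i)}\longrightarrow0\quad\text{in }L^2.$$

*(c) If $T>T_*$, there is $c>0$ with the following property. For every $\eta>0$, a polynomial-time algorithm outputs $\hat x\in\{\pm1\}^n$ with $|\langle\hat x,x(T)\rangle|\ge cn$, with probability at least $1-\eta$ for all large $n$.*

The limit has a closed form. Let $\gamma=d|\lambda\lambda'|$. Cauchy–Schwarz applied to $u\pm v$ and $u'\pm v'$ gives $(p\pm k)^2\le(1\pm\lambda)(1\pm\lambda')$. Adding the two inequalities shows that $a\ge-\gamma$. Substituting $w/(1-w)$ as the variable in (1) then gives
$$T_*<\infty\iff d\,\big(p^2+k^2+|\lambda\lambda'|-1\big)>4\epsilon,\qquad\text{and then}\qquad T_*=\frac{\arccos(-a/\gamma)}{\sqrt{\gamma^2-a^2}}.\tag{2}$$
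When $a=-\gamma$, the last expression is read as $1/\gamma$.

Throughout, $c$ and $C$ are positive constants that depend only on $d,\epsilon,\mu,T$ and may change between lines. We use $0^0=1$.

### B. Proposed approach

Like [Wang and Zhang], we work with spectral projectors instead of individual eigenvectors. We first find a subspace whose dimension is a small fraction of $n$ and which captures a constant part of the membership vector. We then shrink it to a line, using later contacts. The model parameters are assumed known.

Consider a path $i_0,\dots,i_\ell$ of contacts at times $s_1,\dots,s_\ell$ in a window ending at $t_0$. Put $s_0=s_{\ell+1}=t_0$. The *weight* of the path is the product of the following factors:

- For $0\le j\le\ell$, the factor $e^{-2\epsilon|s_{j+1}-s_j|}p^{N_j}$, where $N_j$ counts the contacts of $i_j$ strictly between $s_j$ and $s_{j+1}$.
- For $1\le j\le\ell$, the factor $\lambda$ if $s_j$ is later than both $s_{j-1}$ and $s_{j+1}$, the factor $\lambda'$ if it is earlier than both, and $k$ otherwise.

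**Algorithm 1** FindSubspace$(t_0,L,\ell)$

**Input:** the contacts in $[t_0-L,t_0]$

1. If $i,i'$ are at distance $\ell$ and have a unique shortest path of contacts, let $Z_{ii'}$ be its weight. Set all other entries of $Z$ to zero.
2. $\Pi_0\leftarrow$ projector onto the eigenvectors of $Z$ with eigenvalue at least $\|Z\|_F^2/(2n)$.

**Output:** $\Pi_0$

**Algorithm 2** Refine$(\Pi_0,h_0,\alpha)$

**Input:** the contacts after $t_0=T-2h_0$

1. Put $h_j=2^{-j}h_0$ and $t_j=T-2h_j$. Let $J$ be the first index with $h_J\le n^{-4/9}$.
2. For $j=0,\dots,J$:
   - $A_j\leftarrow$ matrix of contact counts in $(t_j,t_{j+1}]$.
   - $H_j\leftarrow(d\lambda h_j)^{-1}\big(A_j-\frac{dh_j}{n}(\mathbf 1\mathbf 1^\top-I)\big)$.
   - $\Pi_{j+1}\leftarrow$ projector onto the eigenvectors of $\Pi_jH_j\Pi_j$ with eigenvalue at least $\alpha^2/2$.
3. Take a unit vector $v$ in the range of $\Pi_{J+1}$. Draw independent signs $\hat x_i$ whose means are $\alpha\sqrt n\,v_i/2$ clipped to $[-1,1]$.

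**Output:** $\hat x$

The computation consists of breadth-first searches and $O(\log n)$ eigendecompositions.

## II. RELATED WORK

The static limit was predicted in [Decelle et al., 2011] and proved in [Mossel et al., 2015], [Massoulié, 2014] and [Mossel et al., 2018]. It is the case $p=1$, $\epsilon=0$ of Theorem 4, where $T_*=1/(d\lambda^2)$.

[Yang et al., 2011] and [Matias and Miele, 2017] fit models with independent Markov memberships. [Ghasemian et al., 2016] predict their detectability limit by the cavity method, and [Dall'Amico et al., 2020] extend the prediction to finite horizons. For $p=1$, condition (2) reads $d\lambda^2>2\epsilon$, the continuous-time form of that prediction. This case serves as our benchmark.

Rigorous thresholds for layers with correlated memberships appear in [Yang et al., 2024] for diverging degrees. [Gong et al., 2026] treat bounded degrees when each layer carries a noisy copy of one labeling. In these models the graph has no effect on the memberships.

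Joint dynamics of opinions and edges are studied in [Holme and Newman, 2006] and [Basu and Sly, 2017], which ask how the system behaves. We ask what can be inferred from its edges alone. We know of no earlier sharp detectability limit in the presence of this feedback.

Our lower bound starts from the conditional second moment method, as in [Banks et al., 2016]. We control the moment by an exponential supermartingale built from a Hamilton–Jacobi inequality, a standard device in large deviations [Feng and Kurtz, 2006]. The new ingredient is a test function that is sharp for every rule.

Algorithm 1 is a weighted version of the distance matrices in [Stephan and Massoulié, 2019] and [Abbe et al., 2020]. Its moment calculation follows the pattern of [Kesten and Stigum, 1966]. Projecting one part of the data onto a subspace learned from another goes back to [McSherry, 2001]. Iterating that step lets us use only paths of bounded length and second moments, which remain tractable under feedback.

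## III. OUTLINE OF WORK

Section IV proves parts (a) and (b) of Theorem 4, and Section V proves part (c). Section VI compares imitation with independent switching.

## IV. BELOW THE LIMIT

Let $X=(x(t))_{t\le T}$ be the true history. Given $G$, draw an independent history $Y=(y(t))_{t\le T}$ from the posterior. Let $\mathbb P$ be the law of $(G,X,Y)$, and define the overlap $R_t=\langle x(t),y(t)\rangle/n$.

**Proposition 5.** *If $T\le T_*$, then $\sup_{t\le T}E[R_t^2]\to0$.*

*Proof of Theorem 4(a).* Let $B=E[x(t)x(t)^\top\mid G]$. Then $E\|B\|_F^2=n^2E[R_t^2]$, so
$$E\langle\hat x,x(t)\rangle^2=E[\hat x^\top B\hat x]\le nE\|B\|_F\le n^2\sqrt{E[R_t^2]}=o(n^2).\qquad\square$$

To prove Proposition 5, we first check that the communities stay balanced. Write $\bar x=\frac1n\sum_ix_i$.

**Lemma 6.** *$E\sup_{t\le T}\bar x(t)^2\le C/n$.*

*Proof.* A pair with labels $u,v$ contributes $\frac dn(p+k-1-\lambda)(u+v)$ to the drift of $\sum_ix_i$. Hence the drift of $\bar x$ is a bounded multiple of $\bar x$. Its martingale part has jumps $O(1/n)$ at total rate $O(n)$, and $E\bar x(0)^2=1/n$. Apply the inequalities of Doob and Gronwall. $\square$

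Let $\mathcal B$ be the event that $|\bar x(t)|,|\bar y(t)|\le n^{-1/4}$ for all $t\le T$. Since $Y$ has the same law as $X$, we have $\mathbb P(\mathcal B)\to1$.

### A. Two histories with the same contacts

Let $\mathbb Q$ be the law under which pairs meet independently at rate $d/n$. Let $\mathcal L(G)$ be the likelihood ratio of the observation with respect to $\mathbb Q$, and define the measure $\mathbb M=\mathcal L\cdot\mathbb P$.

For $s>0$ we have $\mathbb P(\mathcal L<s)\le s$. Hence every event $A$ satisfies $\mathbb P(A)\le s+\mathbb M(A)/s$, which gives
$$\mathbb P(A)\le2\sqrt{\mathbb M(A)}.\tag{3}$$

Let $\tilde{\mathbb P}$ be the law of the following Markov process. The vectors $x(0),y(0)$ are independent and uniform. Each of their coordinates flips at rate $\epsilon$. A pair of nodes has a contact, with transition $\mathbf u\in\{\pm1\}^4$ in $x$ and $\mathbf v\in\{\pm1\}^4$ in $y$, at rate $16d\,\mu(\mathbf u)\mu(\mathbf v)/n$. Here the first two entries of $\mathbf u$ and $\mathbf v$ must be the current labels.

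**Lemma 7.** *We have $\mathbb M=\exp\big(\int_0^TW_t\,dt\big)\cdot\tilde{\mathbb P}$, where*
$$W=\frac{d\lambda^2}{n}\sum_{i<j}x_ix_jy_iy_j\le\frac{nd\lambda^2}{2}R^2.$$

*Proof.* With respect to Lebesgue measure on event times, $(G,X)$ has density
$$\pi(G,X)=2^{-n}\epsilon^{\#\text{spontaneous flips}}\prod_{\text{contacts}}\frac{4d\,\mu(\mathbf u)}{n}\;\exp\Big(-n\epsilon T-\frac dn\int_0^T\sum_{i<j}(1+\lambda x_ix_j)\,dt\Big).$$
The density of $\mathbb Q$ is $\pi_0(G)=(d/n)^{|G|}\exp(-\frac dn\binom n2T)$. That of $\mathbb M$ is $\pi(G,X)\pi(G,Y)/\pi_0(G)$.

The jump factors in the last expression are those of $\tilde{\mathbb P}$. In its exponent, each pair is charged $\frac dn(1+\lambda x_ix_j+\lambda y_iy_j)$. Under $\tilde{\mathbb P}$, the pair is charged its total rate $\frac dn(1+\lambda x_ix_j)(1+\lambda y_iy_j)$. The differences sum to $W$. $\square$

We next compute how this process acts on functions of the overlap. Put $\sigma_i=x_iy_i$. The fraction of nodes with $(x_i,\sigma_i)=(u,\sigma)$ is
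$$\tfrac14(1+\sigma R+u\bar x+u\sigma\bar y).\tag{4}$$
Let $\mu_2$ be the law of the coordinatewise product $(\sigma_1,\sigma_2,\sigma_1',\sigma_2')$ of two independent samples from $\mu$. Its five correlations are the squares of those of $\mu$. Define
$$K(\sigma,\sigma')=(1+R\sigma)e^{z(\sigma'-\sigma)},$$
$$\mathcal H(R,z)=\epsilon\sum_{\sigma=\pm1}K(\sigma,-\sigma)+\frac d2E_{\mu_2}\big[K(\sigma_1,\sigma_1')K(\sigma_2,\sigma_2')\big]-2\epsilon-\frac d2.$$

Let $\tilde{\mathcal G}$ be the generator of $\tilde{\mathbb P}$. For $\psi\in C^2[-1,1]$ and $|\bar x|,|\bar y|\le n^{-1/4}$, we have
$$\frac{(\tilde{\mathcal G}+W)e^{n\psi(R)}}{n\,e^{n\psi(R)}}=\mathcal H(R,\psi'(R))+o(1),\tag{5}$$
uniformly when the $C^2$ norm of $\psi$ is bounded.

To see this, note that a jump changing $nR$ by $\Delta$ multiplies $e^{n\psi}$ by $e^{\psi'(R)\Delta+O(1/n)}$. Sum over nodes and pairs using (4) and the identity $\sum_{\mathbf u}\mu(\mathbf u)\mu(\mathbf u\boldsymbol\sigma)=\mu_2(\boldsymbol\sigma)$. This gives the first two terms of $\mathcal H$. The total jump rate minus $W$ is $n(2\epsilon+d/2+o(1))$, which gives the last two.

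### B. A sharp test function

Let $\mathcal I(\rho)=\int_0^\rho\operatorname{artanh}s\,ds$, the rate function for a mean of fair signs.

**Lemma 8.** *There is a smooth function $\phi(\rho,w)$ on $(-1,1)\times[0,1]$ such that, for every contact rule,*

i. $0\le\phi(\rho,w)\le\mathcal I(\rho)$,

ii. $\mathcal H(\rho,\partial_\rho\phi)\le\frac12\rho^2F(w)$,

iii. $\partial_w\phi\ge\frac12\rho^2+\frac12w(1-w)\rho^4$.

*Proof.* Put
$$U=\sqrt{1-4w(1-w)\rho^2},\qquad V=\frac{1-U}2,\qquad \tau=\frac{w\rho}{1-V},\qquad \xi=\frac{(1-w)\rho}{1-V}.$$
Then $V(1-V)=w(1-w)\rho^2$. Since $U\ge|1-2w|$, we have $1-V\ge w$, so $|\tau|\le|\rho|$. Define
$$z(\rho,w)=\operatorname{artanh}\tau,\qquad\phi(\rho,w)=\int_0^\rho z(s,w)\,ds.$$
This function is smooth and satisfies (i).

For signs $\sigma,\sigma'$ we have
$$1+\rho\sigma=(1-V)(1+\xi\sigma)(1+\tau\sigma),\qquad e^{z(\sigma'-\sigma)}=\frac{1+\tau\sigma'}{1+\tau\sigma}.$$
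Therefore, at $R=\rho$,
$$K(\sigma,\sigma')=1-V+(1-w)\rho\,\sigma+w\rho\,\sigma'+V\sigma\sigma'.\tag{6}$$
Substituting into $\mathcal H$ gives
$$\mathcal H=-4\epsilon V+\frac d2\Big[(1-V)^2+q^2V^2-1+2(p^2+k^2)V(1-V)+\lambda^2(1-w)^2\rho^2+\lambda'^2w^2\rho^2\Big].$$
Now $(1-V)^2+q^2V^2-1\le-2V(1-V)$ and $V\ge V(1-V)$. This proves (ii).

Take $\sigma'=-\sigma$ in (6). Summing over $\sigma$, first as it stands and then after multiplying by $\sigma$, gives
$$\cosh2z-\rho\sinh2z=U,\qquad\rho\cosh2z-\sinh2z=(1-2w)\rho.$$
Differentiating the second identity in $w$ and using the first yields $\partial_wz=\rho/U$. Since $1/U\ge1+2w(1-w)\rho^2$, integration proves (iii). $\square$

*Proof of Proposition 5.* We choose a $C^1$ function $w:[0,T]\to[0,1]$ with
$$-\dot w>0,\qquad-\dot w\ge F(w).\tag{7}$$
If $T_*<\infty$, solve $-\dot w=F(w)$ with $w(T)=0$. The solution stays in $[0,1]$ because $T\le T_*$. If $T_*=\infty$, then $F$ has a zero in $[0,1]$, so $\int_0^1dw/(\max(F,0)+\beta)\ge T$ for some small $\beta>0$. In that case use $\max(F,0)+\beta$ in place of $F$.

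Put $\omega(t)=\frac12|\dot w|\,w(1-w)$. This function is continuous, and it is positive on $(0,T)$.

The derivatives of $\phi$ can blow up at $\rho=\pm1$, so we rescale. Fix $\zeta\in(0,1/2)$ and set
$$\rho=(1-\zeta)R,\qquad\psi_t(R)=\frac{\phi(\rho,w(t))}{1-\zeta}.$$
Then $\psi_t$ has bounded $C^2$ norm, and $\psi_t'(R)=z(\rho,w(t))$. By (i) and the convexity of $\mathcal I$, we also have $0\le\psi_t\le\mathcal I$.

Note that $1+R\sigma\le(1+\rho\sigma)/(1-\zeta)$, and that $\mathcal H+2\epsilon+d/2$ is a polynomial of degree two in $1\pm R$ with nonnegative coefficients. Hence
$$\mathcal H(R,z)+2\epsilon+\tfrac d2\le(1-\zeta)^{-2}\big(\mathcal H(\rho,z)+2\epsilon+\tfrac d2\big).$$
Together with (ii), (iii) and (7), this gives
$$\partial_t\psi_t+\mathcal H(R,\psi_t')\le-\omega(t)R^4+C\zeta,$$
with $C$ independent of $\zeta$.

Stop the process when $|\bar x|$ or $|\bar y|$ first exceeds $n^{-1/4}$. By (5), for large $n$ the stopped process
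$$\exp\Big(n\psi_t(R_t)+\int_0^t\big(W_s+n\omega(s)R_s^4-2C\zeta n\big)\,ds\Big)$$
is a supermartingale under $\tilde{\mathbb P}$. Its initial mean is at most $n+1$, because $R_0$ takes each of its $n+1$ values $R$ with probability at most $e^{-n\mathcal I(R)}$. Lemma 7 now gives
$$\int_{\mathcal B}\exp\Big(n\int_0^T\omega R_t^4\,dt\Big)\,d\mathbb M\le(n+1)e^{2C\zeta Tn}.$$

Since $\zeta$ is arbitrary, $\mathbb M(\mathcal B\cap\{\int\omega R_t^4\,dt>\delta\})\to0$ for every $\delta>0$. By (3) and Lemma 6, we get $\int\omega(t)E[R_t^4]\,dt\to0$.

Finally, labels change at total rate $O(n)$, so $t\mapsto E[R_t^4]$ is Lipschitz uniformly in $n$. It therefore tends to zero uniformly on $[0,T]$. $\square$

### C. Finding core nodes

*Proof of Theorem 4(b).* Let $\bar p=(1+p)/2$, and let $\deg_t(i)$ count the contacts of $i$ up to time $t$. Define
$$e_i^X(t)=\mathbf 1\{x_i\text{ is constant on }[0,t]\}-e^{-\epsilon t}\bar p^{\,\deg_t(i)},\qquad\Gamma_t=\frac1n\sum_ie_i^X(t)e_i^Y(t),$$
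where $e_i^Y$ is defined in the same way from $Y$. Conditional independence and symmetry give $E\Gamma_T=E\big[E[e_i^X(T)\mid G]^2\big]$. As $|\Gamma_T|\le1$, it suffices to show that $\Gamma_T\to0$ in $\mathbb P$-probability.

Work under $\tilde{\mathbb P}$. Suppose first that the four values of $(x_j,y_j)$ are equally frequent among the possible partners of $i$. Then $i$ has contacts at rate $d$. At each contact it keeps its two labels independently, each with probability $\bar p$. A contact thus multiplies $e_i^Xe_i^Y$ by $\bar p^2$ in expectation. Spontaneous flips and the factors $e^{-\epsilon t}$ contribute the drift $-2\epsilon e_i^Xe_i^Y$.

By (4), in balanced states the actual frequencies are $\frac14+O(|R|+n^{-1/4})$. So the drift of $\Gamma$ is
$$-\big(2\epsilon+d(1-\bar p^2)\big)\Gamma+O(|R|+n^{-1/4}).$$
Its martingale part $M$ has jumps $O(1/n)$ at total rate $O(n)$. The martingale Bernstein inequality gives $\tilde{\mathbb P}(\sup_t|M_t|>s)\le2e^{-cs^2n}$ for $s\le1$.

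Let $A_\delta=\mathcal B\cap\{\int_0^T|R_t|\,dt\le\delta\}$. Since $\Gamma_0=0$, Gronwall's inequality gives $|\Gamma_T|\le C(\delta+n^{-1/4}+\sup_t|M_t|)$ on $A_\delta$. Fix $s\in(0,1)$. For sufficiently small $\delta$, Lemma 7 yields
$$\mathbb M(A_\delta\cap\{|\Gamma_T|>s\})\le2e^{nd\delta/2-cs^2n}\to0.$$
Proposition 5 gives $\mathbb P(A_\delta)\to1$, and (3) finishes the proof. $\square$

## V. ABOVE THE LIMIT

Assume $T>T_*$. Then $F>0$ on $[0,1]$, and in particular $\lambda\lambda'\ne0$. The next two propositions describe the two algorithms.

**Proposition 9.** *There are $L\in(0,T)$ and $\alpha\in(0,1)$ with the following property. For every $\delta>0$ there is $\ell$ such that, for each fixed $t_0\in[L,T]$, the output of Algorithm 1 satisfies*
$$\operatorname{rank}\Pi_0\le\delta n,\qquad\|\Pi_0x(t_0)\|\ge2\alpha\sqrt n$$
*with probability tending to one.*

**Proposition 10.** *Let $h_0$ be small enough, let $n$ be large, and let $j\le J$. Condition on the whole history up to $t_j$, and suppose that*
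$$\operatorname{rank}\Pi_j\le h_j^2n,\qquad\|\Pi_jx(t_j)\|\ge\alpha\sqrt n.$$
*Then, with probability at least $1-C\sqrt{h_j}$,*
$$\operatorname{rank}\Pi_{j+1}\le h_{j+1}^2n,\qquad\|\Pi_{j+1}x(t_{j+1})\|\ge\|\Pi_jx(t_j)\|-5\alpha^{-2}h_j^{1/4}\sqrt n,$$
*and, if $j=J$, the rank of $\Pi_{j+1}$ is one.*

*Proof of Theorem 4(c).* Choose $h_0$ so small that Proposition 10 applies and
$$T-2h_0\ge L,\qquad5\alpha^{-2}\sum_jh_j^{1/4}\le\alpha,\qquad C\sum_j\sqrt{h_j}\le\eta/2.$$
Apply Proposition 9 with $\delta=h_0^2$, and then apply Proposition 10 repeatedly. With probability at least $1-\eta/2-o(1)$, the final vector satisfies $|\langle v,x(t_{J+1})\rangle|\ge\alpha\sqrt n$.

Since $T-t_{J+1}\to0$, we have $\|x(T)-x(t_{J+1})\|=o(\sqrt n)$ in probability. Clipping to $[-1,1]$ changes a number $s$ by at most $s^2/4$. So the vector of means in step 3 has inner product with $x(T)$ at least $(\alpha^2/2-\alpha^2/16-o(1))n$ in absolute value. Chebyshev's inequality for the random signs gives the claim with $c=\alpha^2/4$. $\square$

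### A. The neighborhood of a node

Shift time so that the window of Algorithm 1 is $[0,L]$. Let $\mathcal T$ be the random tree in which every node meets its children at the points of an independent rate-$d$ Poisson process on $[0,L]$.

Cut the time line of each node at its contacts. Four segment ends, called *legs*, meet at each contact: two before it and two after it. The segments and contacts again form a tree.

Label this tree by starting from a uniform sign at any point and moving outward. Along a segment, the label flips at rate $\epsilon$. On reaching a contact through one leg, draw the other three from $\mu$ conditioned on that leg.

Each coordinate of $\mu$ is uniform, so the starting point does not matter. For a subtree of $m$ nodes, the labels at the ends of the segments have probability
$$2^{-m}\prod_{\text{segments }I}\frac{1+e^{-2\epsilon|I|}uu'}2\prod_{\text{inner contacts}}4\mu(u,v,u',v')\prod_{\text{outer contacts}}\frac{1+puu'}2.\tag{8}$$
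Here outer contacts are those leading out of the subtree, and each factor is evaluated at the labels adjacent to it.

The conditional mean of one leg given another is linear, so correlations multiply along routes in this tree. In particular, the weight defined in Section I-B is the correlation, given $\mathcal T$, between the final labels of the two ends of the path.

The *$\ell$-neighborhood* of a node consists of the nodes within distance $\ell$, all their contact times in the window, and their labels at the ends of segments.

**Lemma 11.** *For fixed $\ell$, the $\ell$-neighborhoods of two fixed nodes converge in total variation to those of the roots of two independent copies of $\mathcal T$. Their sizes have bounded moments of every order.*

*Proof.* The contacts are a thinning of independent Poisson processes of rate $2d/n$. This gives the moment bounds. It also shows that the neighborhoods are disjoint trees with probability $1-o(1)$.

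Fix a possible pair of labeled neighborhoods with $m$ nodes in total. It has $m-2$ inner contacts. There are $(1+o(1))n^{m-2}$ ways to choose its non-root nodes. Fix one, and call the $m$ nodes tagged. We compute the density of their prescribed history.

By exchangeability and Lemma 6, their labels at the start of the window are asymptotically independent and uniform. Each prescribed inner contact contributes $4d\mu/n$. The absence of other contacts among tagged nodes contributes $1-O(1/n)$.

The untagged nodes evolve among themselves as in Definition 2, apart from boundedly many changes at prescribed outer contacts. By the proof of Lemma 6, they stay balanced. Hence a tagged node with label $u$ meets untagged nodes, ending with label $u'$, at rate $d(1+puu')/2+o(1)$. Its total rate of such contacts is $d+o(1)$.

By bounded convergence, the density summed over all choices of nodes tends to $e^{-mdL}d^{\#\text{contacts}}$ times (8). This is the density for two copies of $\mathcal T$. Scheffé's lemma completes the proof. $\square$

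### B. Finding a subspace

*Proof of Proposition 9.* Put $\kappa=4\epsilon+d(1-p^2)$. Along a stretch of time line of length $s$, the expected squared correlation is $e^{-4\epsilon s}E[p^{2\,\mathrm{Poisson}(ds)}]=e^{-\kappa s}$.

Start at time $t$ on the root of $\mathcal T$. Let $f_j(t)$ be the expected sum of squared correlations with the final labels of nodes of depth $j$, over routes that set off toward the past. Let $g_j(t)$ be the same sum over routes that set off toward the future. Then $(f_0,g_0)=(0,e^{-\kappa(L-t)})$. Splitting each route where it leaves the root gives $(f_{j+1},g_{j+1})=\mathcal A(f_j,g_j)$, where
$$\mathcal A(f,g)(t)=\Big(d\int_0^te^{-\kappa(t-s)}(k^2f+\lambda'^2g)(s)\,ds,\ \ d\int_t^Le^{-\kappa(s-t)}(\lambda^2f+k^2g)(s)\,ds\Big).$$

*Step 1: an eigenfunction.* Let
$$F_\theta(w)=\frac d\theta\big[\lambda^2(1-w)^2+\lambda'^2w^2+2k^2w(1-w)\big]-2\kappa w(1-w).$$
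Since $F_1=F$, we can fix $\theta>1$ such that $F_\theta>0$ on $[0,1]$ and $L:=\int_0^1dw/F_\theta(w)<T$.

Solve the linear system
$$\theta(f'+\kappa f)=d(k^2f+\lambda'^2g),\qquad\theta(-g'+\kappa g)=d(\lambda^2f+k^2g),\qquad f(0)=0,\quad g(0)=1.$$
The ratio $w=g/(f+g)$ satisfies $w'=-F_\theta(w)$, and $(f+g)'/(f+g)$ is bounded while $w\in[0,1]$. So $f+g$ stays positive and $w$ falls from $1$ to $0$ in time exactly $L$. It follows that
$$ct\le f(t)\le Ct,\qquad c(L-t)\le g(t)\le C(L-t),\qquad\mathcal A(f,g)=\theta(f,g).$$

The operator $\mathcal A$ preserves order, and $\mathcal A(1,1)\le C(f,g)$. Thus
$$\mathcal A^j(1,1)\le C\theta^j(1,1)\quad\text{for all }j\ge0.\tag{9}$$
In the other direction, $g_0\ge c$ and $f_1(t)\ge ct$, so $(f_0,g_0)+(f_1,g_1)\ge c(f,g)$. Writing $m_\ell=f_\ell(L)$, we obtain $m_\ell+m_{\ell+1}\ge c\theta^\ell$. From now on we take $\ell$ from an infinite set on which $m_\ell\ge c\theta^\ell$.

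*Step 2: moments on the tree.* Let $o$ be the root, and let $S=\sum_iZ_{oi}x_i(L)$, summed over nodes of depth $\ell$. Since the weights are correlations,
$$E[x_o(L)S]=E\sum_iZ_{oi}^2=m_\ell.$$

The diagonal terms of $E[S^2]$ also sum to $m_\ell$. For $i\ne i'$, the routes between the final points of $o,i,i'$ meet at one contact, through three different legs. The term of $(i,i')$ is the product of the three pairwise correlations. It is at most the product of the three squared correlations from these legs to their respective final points.

Suppose the meeting contact joins depths $j$ and $j+1$, so that $j<\ell$. Sum the squared correlation from the root to the entry leg over all such contacts. The expectation of this sum obeys the recursion $\mathcal A$ with initial data at most $dL$, so it is at most $C\theta^j$ by (9).

Given such a contact, the parts of the Poisson tree beyond its other three legs are independent of each other and of the route to the root. By (9), each contributes an expected sum of squared correlations at most $C\theta^{\ell-j}$. Hence
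$$E[S^2]\le m_\ell+C\sum_{j<\ell}\theta^j\theta^{2(\ell-j)}\le C_0m_\ell^2,$$
with $C_0\ge1$ independent of $\ell$.

*Step 3: the projector.* Let $x$ be the membership vector at the end of the window. Lemma 11 and Chebyshev's inequality give, in probability,
$$\frac{x^\top Zx}n\to m_\ell,\qquad\frac{\|Z\|_F^2}n\to m_\ell,\qquad\frac{\|Zx\|^2}n\to E[S^2].$$
The second limit gives $\operatorname{rank}\Pi_0\le(4+o(1))n/m_\ell$, which is below $\delta n$ for large $\ell$. The definition of $\Pi_0$ gives
$$x^\top Zx\le\tfrac12\|Z\|_F^2+\|\Pi_0x\|\,\|Zx\|.$$
Therefore $\|\Pi_0x\|\ge(1-o(1))\sqrt n/(2\sqrt{C_0})$. Take $\alpha=1/(5\sqrt{C_0})$. $\square$

### C. Shrinking the subspace

*Proof of Proposition 10.* Write $h=h_j$, $\Pi=\Pi_j$, $\Pi'=\Pi_{j+1}$, $x=x(t_j)$, $y=\Pi x$ and $r=\operatorname{rank}\Pi$. All expectations are conditional on the history up to $t_j$.

Subtracting from each contact count its compensator gives
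$$H_j=\frac{xx^\top}n+D+N,\qquad D=\frac1{nh}\int_{t_j}^{t_{j+1}}\big(x(t)x(t)^\top-xx^\top\big)\,dt-\frac In.$$
The entries of $N$ above the diagonal are terminal values of martingales with no common jumps. They are therefore centered and uncorrelated, even though contacts change labels. Each has variance at most $\nu=2/(d\lambda^2nh)$. Expanding in these entries gives
$$E\|\Pi Ny\|^2\le2\nu r\|y\|^2\le Chn,\qquad E\|\Pi N\Pi\|_F^2\le2\nu r^2\le Ch^3n.$$

Throughout the interval we also have $E\|x(t)-x\|^2\le Chn$. Since $\|x(t)x(t)^\top-xx^\top\|_F\le2\sqrt n\,\|x(t)-x\|$, this gives $E\|D\|_F^2\le Ch$.

By Markov's inequality, with probability at least $1-C\sqrt h$,
$$\|D\|_F\le h^{1/4},\qquad\|\Pi Ny\|,\ \|x(t_{j+1})-x\|\le h^{1/4}\sqrt n,\qquad\|\Pi N\Pi\|_F^2\le h^{5/2}n.$$
Assume these bounds, and let $B=\Pi H_j\Pi=yy^\top/n+\Pi(D+N)\Pi$.

Counting the eigenvalues of $B$ above $\alpha^2/2$ gives
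$$\operatorname{rank}\Pi'\le4\alpha^{-4}\|B\|_F^2\le8\alpha^{-4}(4+h^{5/2}n)\le h^2n/4.$$
The last step holds for small $h_0$ and large $n$, because $h^2n\ge n^{1/9}/4$.

Next let $s=\|y\|^2/n\ge\alpha^2$. Then $\|(B-sI)y\|\le2h^{1/4}\sqrt n$. Every eigenvalue discarded by $\Pi'$ is at distance at least $\alpha^2/2$ from $s$, so
$$\|y-\Pi'y\|\le4\alpha^{-2}h^{1/4}\sqrt n.$$
The range of $\Pi'$ lies in that of $\Pi$, so $\Pi'x=\Pi'y$. Replacing $x$ by $x(t_{j+1})$ costs at most $h^{1/4}\sqrt n$, which proves the second claim.

If $j=J$, then $h^{5/2}n\le n^{-1/9}$, so $\|B-yy^\top/n\|_F=o(1)$. Exactly one eigenvalue of $B$ is then at least $\alpha^2/2$. $\square$

## VI. EFFECT OF IMITATION ON DETECTABILITY

Let pairs meet at rate $d(1+\lambda x_ix_j)/n$. At each contact, with probability $\beta$, a uniformly chosen participant adopts the label of the other. The fraction of contacts that change a label is $b=\beta(1-\lambda)/2$, and
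$$p=1-b,\qquad k=\lambda+b,\qquad\lambda'=\lambda+2b.$$
Each node switches at total rate $\bar\epsilon=\epsilon+db/2$.

We compare this with the model without feedback that has the same $d$, the same $\lambda$, and spontaneous switching rate $\bar\epsilon$. Denote its limit by $T_*^0$.

**Corollary 12.** *Let $b>0$.*

i. *$T_*<\infty$ exactly when $d(\lambda+b)^2>2\bar\epsilon$, while $T_*^0<\infty$ exactly when $d\lambda^2>2\bar\epsilon$.*

ii. *If $\lambda>0$, then $T_*\le T_*^0$. If $\lambda<0$, then $T_*\ge T_*^0$. Both inequalities are strict unless both sides are infinite.*

iii. *Without feedback and for $T\le T_*^0$, the posterior probability that $i$ is in the core tends to its prior value. With imitation and for $T\le T_*$, it is asymptotically $e^{-\epsilon T}(1-b/2)^{\deg(i)}$.*

*Proof.* We have $\lambda\lambda'=k^2-b^2$. If this is nonnegative, condition (2) becomes $dk^2>2\bar\epsilon$. If it is negative, both conditions fail, since $k^2<b^2\le b$. The case $p=1$ of (2) gives the statement about $T_*^0$. This proves (i).

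Without feedback, the polynomial in (1) is $F^0(w)=d\lambda^2-8\bar\epsilon\,w(1-w)$. Direct expansion gives
$$F(w)=F^0(w)+4db(\lambda+b)w.$$
This proves (ii) when $\lambda>0$ or $\lambda<-b$. When $-b\le\lambda<0$, part (i) gives $T_*=\infty$. Part (iii) is Theorem 4(b). $\square$

Part (iii) confirms the suspicion of [Wang and Zhang] in this model. The degree of a node is asymptotically Poisson with mean $dT$, so under imitation the core can be estimated better than chance even when the communities cannot. In that regime, ranking the nodes by degree is asymptotically optimal.

The effect on communities can be large. Take the pure voter rule, with $\beta=1$ and $\epsilon=0$. A long enough window reveals the communities exactly when $\lambda>\sqrt5-2\approx0.236$. Independent switching at the same rate requires $\lambda>1/2$.

## VII. CONCLUSION AND FUTURE DIRECTIONS

For two communities under any symmetric pairwise feedback, the detectability limit is given by (1). It depends on the rule only through four correlations, and it is attained in polynomial time. Up to the limit, all that the graph reveals about whether a node is in the core is contained in the degree of that node.

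Our results assume known parameters and a horizon that is fixed as $n$ grows. We have not determined the optimal accuracy above the limit. Group interactions such as majority rules, and models with more than two communities, also remain open. Lemma 8 uses both the binary labels and the pairwise form of the rule, so these cases will need a different lower bound.
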